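# Sharp Bias Bounds for Always-On Equilibrium Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Equilibrium-based learning rules normally update their weights only after the network has relaxed. In Always-On-Learning (AoL), the weights instead move at every step of a phase, at rate $\eta/\tau$, where $\tau$ is the mean phase length. For Markov dynamics converging at rate $t^{-2}$, Williams, Bredenberg and Lajoie (2023) proved a bias bound containing the term $\eta^2\tau$, and asked whether it can be reduced to $\eta^2$. We answer this question and find the optimal exponents for every convergence rate $t^{-\alpha}$, without assuming a Lyapunov function or uniform ergodicity. For kernels that are Lipschitz in the weights and any $\alpha>1$, the bias is $O(\eta/\tau+\eta^2)$ when the mean gradient is Lipschitz, and $O(\eta/\tau+\eta^{1+\alpha/(\alpha+1)})$ in general. For $\alpha\le1$, a term that grows with $\tau$ is unavoidable, and we determine its order. The bounds hold on an open dense set of initial weights, and everywhere if the convergence constants are locally bounded in the weights. At exceptional weights, the order $\eta^2\tau$ can be attained.

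## 1. Introduction

*Equilibrium-based* learning estimates a gradient from the stationary behaviour of a network. It includes Contrastive Learning (CL) methods such as the Boltzmann machine (Ackley et al., 1985) and equilibrium propagation (Scellier & Bengio, 2017). A biological or neuromorphic network may be unable to suspend plasticity while it relaxes, so it matters how much error arises when weights and activities evolve together.

Williams et al. (2023) studied this error for a single phase of fixed or geometrically distributed length. Assuming that the dynamics converge at rate $t^{-2}$ for fixed weights, their main theorem bounds the bias by

$$O(\eta\tau^{\delta-1})+O(\eta^2\tau),\qquad 0<\delta<1. \tag{1}$$

The update itself has size $\eta$, so (1) is informative only when $1\ll\tau\ll1/\eta$. We consider three questions:

1. Can $\eta^2\tau$ be replaced by $\eta^2$, the order they state for deterministic dynamics? They leave this open in their Appendix C.
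2. How slowly may the dynamics converge before long phases become harmful?
3. Can this be decided from convergence at fixed weights, with no stability assumption linking different weights?

**Contributions:** Theorem 3.2 bounds the bias for every polynomial convergence rate, every integrability level of the kernel's sensitivity to the weights, and every phase-length law with bounded coefficient of variation. Theorem 3.4 shows that all its exponents are optimal, and that for bounded sensitivity it is optimal up to a constant. The proof derives a regeneration structure from the convergence assumption itself. It then compares AoL with a process whose weights are refreshed only at regeneration times. The error per step is then governed by the time since the last regeneration, instead of the time since the phase began.

## 2. Background

**Always-On-Learning:** Network states lie in a standard Borel space $\mathcal Z$ and weights in $\mathbb R^d$. All kernels and functions are jointly measurable, and $\|\mu\|=\sup_{|f|\le1}|\mu f|$. A phase starts at a given $(z_0,\theta_0)$ and follows

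$$z_{t+1}\sim P_{\theta_t}(z_t,\cdot),\qquad \theta_{t+1}=\theta_t-\varepsilon\,\hat g(z_t,\theta_t),\qquad \varepsilon=\eta/\tau. \tag{2}$$

Its length $T\ge1$ is independent of the trajectory, with $\mathbb ET=\tau$ and $\mathbb ET^2\le c_T\tau^2$. Fixed and geometric lengths satisfy this with $c_T=2$. We call the chain with a constant kernel $P_\theta$ *frozen* and write $\pi_\theta$ for its stationary law. Define

$$\bar g(\theta)=\int\hat g(z,\theta)\,\pi_\theta(dz),\qquad \mathrm{Bias}=\big|\mathbb E[\theta_0-\theta_T]-\eta\,\bar g(\theta_0)\big|.$$

**Example System: Energy-Based Models.** Here $\pi_\theta\propto e^{-E(z,\theta)}$, the estimate $\hat g$ is a multiple of $\nabla_\theta E$, and $P_\theta$ is a Gibbs or Metropolis sampler. A positive phase clamps the visible units and a negative phase leaves them free. Our results apply to either. On an infinite state space, the relaxation time can be an unbounded function of the starting state.

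**Related Work:** We discuss continual plasticity, then general results on parameter-dependent Markov chains, and finally the tools we borrow.

Ernoult et al. (2020) and Falk et al. (2023) proposed other contrastive rules in which weights change during a phase. We know of no earlier improvement of (1) under comparable assumptions.

Equation (2) is a stochastic approximation with controlled Markov noise. Such schemes are usually analysed through a well-behaved solution of the Poisson equation (Benveniste et al., 1990; Andrieu & Moulines, 2006; Allmeier & Gast, 2024). For uniformly ergodic Lipschitz kernels, including finite Boltzmann machines, that method readily gives $O(\eta/\tau+\eta^2)$, and we claim no novelty in that case. Uniform ergodicity, however, forces geometric convergence. The closest subgeometric results are those of Atchadé & Fort (2010) and Brown & Rosenthal (2024) on adaptive MCMC. They assume that the kernels share a stationary law and a Lyapunov function. We assume neither, so we must allow for changes of kernel that destabilize the chain, a possibility studied in another setting by Craiu et al. (2015).

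We use the splitting method of Nummelin (1978) and Athreya & Ney (1978). The idea of adapting parameters at regeneration times is due to Gilks et al. (1998), who use it as an algorithm; here it supplies a comparison process. Lemma A.1 is a parameter-dependent version of the small-set argument of Jain & Jamison (1967). The link between convergence rates and return times is classical (see Nummelin & Tuominen, 1983), and Lemma A.2 proves the uniform converse estimate that we need. Deducing Hölder continuity of stationary laws from polynomial convergence, as in Proposition 3.1(c), is also a known argument (see Galatolo, 2015).

## 3. Theoretical Results

We first state the assumptions, then the upper bound, and then the lower bounds.

### 3.1 Assumptions and Regular Weights

Fix $\alpha>0$ and $p\in[1,\infty]$, and let $1/p+1/q=1$.

* **(A1)** $|\hat g|\le B$, and $\hat g(z,\cdot)$ is $B$-Lipschitz for every $z$.
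* **(A2)** For every $z$ and $\theta$,
$$M(z,\theta):=\sup_{t\ge1}t^\alpha\|P_\theta^t(z,\cdot)-\pi_\theta\|<\infty.$$
* **(A3)** There is a finite function $\ell$ with $\|P_\theta(z,\cdot)-P_{\theta'}(z,\cdot)\|\le\ell(z)|\theta-\theta'|$. Along (2), $\|\ell(z_t)\|_{L^p}\le L$ for all $t$ and all sufficiently small $\varepsilon\ge0$.

If $\ell$ is bounded, (A3) holds with $p=\infty$.

The case $\alpha=2$, $p=1$ is our formalization of the hypotheses behind (1). Williams et al. apply their "weak" convergence rate to all bounded measurable functions, which is a total variation rate by the uniform boundedness principle. Their integrability condition concerns the sensitivity of the kernel averaged over the law of $z_t$, and their proof treats this average as bounded by a constant.

Assumption (A2) puts no restriction on how $M$ varies. Call $\theta_0$ **regular** if there is $K<\infty$ such that, for every $\theta$ near $\theta_0$,

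$$\pi_{\theta_0}(A_\theta)\ge3/4,\qquad\text{where }A_\theta=\{z:M(z,\theta)\le K\}. \tag{3}$$

The following proposition is proved in Appendix A.1.

**Proposition 3.1.** *Assume (A2) and (A3).*

*(a) The regular weights contain an open dense subset of $\mathbb R^d$.*

*(b) If, for each $z$, the function $M(z,\cdot)$ is bounded near $\theta_0$, then $\theta_0$ is regular.*

*(c) If $\theta_0$ is regular, then $\|\pi_\theta-\pi_{\theta_0}\|=O(|\theta-\theta_0|^{\alpha/(\alpha+1)})$ as $\theta\to\theta_0$.*

Let $\gamma\in(0,1]$ be any exponent such that

$$|\bar g(\theta)-\bar g(\theta_0)|=O(|\theta-\theta_0|^\gamma)\quad\text{as }\theta\to\theta_0. \tag{4}$$

By (A1) and part (c), $\gamma=\alpha/(\alpha+1)$ is always available at a regular weight. If $\bar g$ is the gradient of a smooth loss, we may take $\gamma=1$.

### 3.2 Bias of Always-On-Learning

Put $H(x)=1+\int_1^xt^{-\alpha}\,dt$, which is bounded exactly when $\alpha>1$. Also put

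$$\kappa=\frac{\alpha+1}{2+\alpha/p},\qquad
\Lambda(\varepsilon)=\begin{cases}\varepsilon,&\alpha>q,\\ \varepsilon\,(\log(1/\varepsilon))^{1/q},&\alpha=q,\\ \varepsilon^\kappa,&\alpha<q.\end{cases}$$

The next theorem and its corollary are proved in Appendix B.

**Theorem 3.2.** *Assume (A1)–(A3), let $\theta_0$ be regular, and let $\gamma$ satisfy (4). For all sufficiently small $\eta$ and all $\tau\ge1$,*

$$\mathrm{Bias}\le C\eta\left[\frac{H(\tau)}{\tau}+\tau\Lambda\Big(\frac\eta\tau\Big)+\eta^\gamma\right]. \tag{5}$$

*The constant depends on the system, the exponents, $(z_0,\theta_0)$ and $c_T$, but not on $\eta$ or $\tau$. In particular, if $\alpha>q$, the bias is $O(\eta/\tau+\eta^{1+\gamma})$.*

The first term comes from the initial transient. The second accounts for moving weights driving the network into states that it leaves very slowly. The third comes from the motion of the target $\bar g(\theta_t)$.

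**Remark:** For $\alpha=2$ and regular $\theta_0$, the comparison with (1) is as follows.

| Result | Order of the bias | Best order over $\tau$ | Bias is $o(\eta)$ for |
|---|---|---|---|
| Williams et al. | $\eta\tau^{\delta-1}+\eta^2\tau$ | nearly $\eta^{3/2}$ | $1\ll\tau\ll\eta^{-1}$ |
| (5), $p=1$ | $\eta/\tau+\eta^{7/4}\tau^{1/4}$ | $\eta^{8/5}$ | $1\ll\tau\ll\eta^{-3}$ |
| (5), $p>2$ | $\eta/\tau+\eta^{5/3}$ | $\eta^{5/3}$ | all $\tau\gg1$ |
| (5), $p>2$, $\gamma=1$ | $\eta/\tau+\eta^2$ | $\eta^2$ | all $\tau\gg1$ |

In the second row, the term $\eta^{5/3}$ is absorbed by the other two. For energy-based models, the conditions of the last row hold automatically.

**Corollary 3.3.** *Let $\pi_\theta\propto e^{-E(z,\theta)}$ with $\nabla_\theta E$ bounded. Let $P_\theta$ be a Gibbs sampler on finitely many units, or a Metropolis–Hastings sampler, whose scan or proposal does not depend on $\theta$. Assume (A1), and (A2) for some $\alpha>1$. Then at every regular $\theta_0$ the bias is $O(\eta/\tau+\eta^2)$.*

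### 3.3 Optimality

The bias never exceeds $2B\eta$. Up to this cap, (5) cannot be improved under our assumptions (see Appendix C for the proof).

**Theorem 3.4.** *Fix $\alpha$, $p$ and $\gamma\in\{1,\alpha/(\alpha+1)\}$. Let $T$ be fixed or geometric, with integer mean $\tau$.*

*(a) Suppose $p=\infty$ or $\alpha>q$. There is a single system satisfying the hypotheses of Theorem 3.2, with $\ell$ bounded and $\sup_\theta M(z,\theta)<\infty$ for every $z$, such that for all small $\eta$ and all $\tau\ge\tau_0$,*

$$\mathrm{Bias}\ge c\,\eta\min\left\{1,\ \frac{H(\tau)}\tau+\tau\Lambda\Big(\frac\eta\tau\Big)+\eta^\gamma\right\}.$$

*(b) Suppose $p<\infty$ and $\alpha\le q$. For every $\kappa'>\kappa$, the same holds with $\varepsilon^{\kappa'}$ in place of $\Lambda(\varepsilon)$ and with $\ell$ possibly unbounded.*

*(c) There is a system satisfying (A1)–(A3), with $\ell$ bounded, $\bar g$ constant and every frozen chain converging geometrically, such that at one nonregular $\theta_0$ we have $\mathrm{Bias}\ge c\,\eta^2\tau$ for all fixed phase lengths $\tau_0\le\tau\le1/\eta$.*

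*Here $c>0$ and $\tau_0$ do not depend on $\eta$ or $\tau$.*

## 4. Discussion

At the rate $t^{-2}$, stochastic dynamics achieve the order $\eta^2$ that Williams et al. asked about, provided that $\theta_0$ is regular, $p>2$ and the mean gradient is Lipschitz. None of these conditions can simply be dropped. Without regularity the bias can be of order $\eta^2\tau$. For $p<2$ it can grow as a power of $\tau$. Without a Lipschitz mean gradient it can be of order $\eta^{5/3}$.

For bounded sensitivity, there is a threshold at $\alpha=1$. Above it, at regular weights, the bias is $o(\eta)$ whenever $\eta\to0$ and $\tau\to\infty$, so phase length need not be coordinated with learning rate. At or below it, sufficiently long phases can produce a bias as large as the update, however small $\eta$ is.

Like (1), our result concerns one phase. Its constant depends on the starting point, so a guarantee for a whole training run would need further control across phases. Our lower bounds use artificial chains and describe the worst case. For finite $p$ and $\alpha\le q$, they determine the exponent but not possible subpolynomial factors.

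## 5. Conclusion

We have found the optimal exponents for the bias of always-on equilibrium learning under polynomial convergence. When the convergence rate is summable and the kernels are Lipschitz, convergence at fixed weights is enough to make arbitrarily long phases harmless outside a nowhere dense set of initial weights.

## Appendix A. Structure of the Frozen Dynamics

Throughout the appendices, $c$ and $C$ are positive constants that may change from line to line. They never depend on $\eta$, $\tau$ or a time index. We write $\pi=\pi_{\theta_0}$.

### A.1 Proof of Proposition 3.1

For any probability measure $\mu$, telescoping gives

$$\|\mu P_{\theta'}^t-\mu P_\theta^t\|\le\sum_{i<t}\int\mu P_\theta^i(dy)\,\min\{2,\ell(y)|\theta-\theta'|\}. \tag{6}$$

By dominated convergence, $P_\theta^t(z,\cdot)$ is norm continuous in $\theta$. Hence

$$\tilde M(z,\theta)=\sup_{t'\ge t\ge1}t^\alpha\|P_\theta^t(z,\cdot)-P_\theta^{t'}(z,\cdot)\|$$

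is lower semicontinuous in $\theta$. It satisfies $M\le\tilde M\le2M$.

**(a)** Take any open ball. By Baire's theorem, it contains an open ball $V$ on which $\tilde M(z_0,\cdot)$ is bounded. On $V$, the map $\theta\mapsto\pi_\theta$ is a uniform limit of norm continuous maps, so it is norm continuous. The sets

$$V_K=\{\theta\in V:\pi_\theta(\tilde M(\cdot,\theta)\le K)\ge7/8\},\qquad K\in\mathbb N,$$

cover $V$. They are closed in $V$. Indeed, if $\theta_n\in V_K$ and $\theta_n\to\theta\in V$, lower semicontinuity gives

$$\limsup_n\{\tilde M(\cdot,\theta_n)\le K\}\subset\{\tilde M(\cdot,\theta)\le K\}.$$

The reverse Fatou lemma and $\|\pi_{\theta_n}-\pi_\theta\|\to0$ then give $\theta\in V_K$.

By Baire's theorem again, some $V_K$ contains an open ball. Every point of that ball is regular, by continuity of $\pi_\theta$.

**(b)** Consider the set of $z$ such that $\tilde M(z,\theta)\le k$ whenever $|\theta-\theta_0|<1/k$. It is measurable, since by lower semicontinuity it suffices to check rational $\theta$. These sets increase to $\mathcal Z$, so one has $\pi$-measure at least $3/4$.

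**(c)** Apply (A3) with $\varepsilon=0$ to $\min(\ell,k)$. Letting $t\to\infty$ and then $k\to\infty$ gives $\pi\ell\le L$. By (3), the measure $\mu=\pi(\cdot\mid A_\theta\cap A_{\theta_0})$ is at most $2\pi$. Thus $\mu P_{\theta_0}^i\le2\pi$ for all $i$, and (6) gives

$$\|\pi_\theta-\pi\|\le2Kt^{-\alpha}+2Lt|\theta-\theta_0|.$$

Take $t=\lceil|\theta-\theta_0|^{-1/(\alpha+1)}\rceil$. ∎

### A.2 A Lipschitz Family of Regeneration Laws

**Lemma A.1.** *There are an integer $m$, a ball $U$ centred at $\theta_0$, a set $D$ with $\pi(D)\ge3/4$, and probability measures $\nu_\theta\le\frac43\pi$ such that, with $b=\frac38\mathbf 1_D$,*

$$P_\theta^m(z,\cdot)\ge b(z)\nu_\theta,\qquad\|\nu_\theta-\nu_{\theta'}\|\le C|\theta-\theta'|\qquad(\theta,\theta'\in U).$$

*Proof.* By dominated convergence, choose $m_0$ with $\int\pi(dz)\|P_{\theta_0}^{m_0}(z,\cdot)-\pi\|\le1/32$. Then choose $L_0$ with $m_0\pi(\ell>L_0)\le1/32$.

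Let $\tilde P_\theta(z,\cdot)=\mathbf 1\{\ell(z)\le L_0\}P_\theta(z,\cdot)$. Let $k_\theta(z,y)\in[0,1]$ be a jointly measurable density of $\tilde P_\theta^{m_0}(z,\cdot)\wedge\pi$ with respect to $\pi$. Our choices and telescoping give

$$\iint(1-k_{\theta_0})\,d\pi\,d\pi\le\frac1{16},\qquad
\int|k_\theta(z,y)-k_{\theta'}(z,y)|\,\pi(dy)\le m_0L_0|\theta-\theta'|. \tag{7}$$

Define

$$\chi_\theta(z)=\int(1-k_\theta(z,w))\,\pi(dw),\qquad\chi^*_\theta(y)=\int(1-k_\theta(w,y))\,\pi(dw).$$

Set $D=\{\chi_{\theta_0}\le1/4\}$, so that $\pi(D)\ge3/4$ by Markov's inequality. Choose $U$ so that $m_0L_0|\theta-\theta_0|\le1/16$ on $U$. Then $\chi_\theta\le1/2$ on $D$, and $\pi\chi_\theta^*\le1/8$.

We have $kk'\ge k+k'-1$ for $k,k'\in[0,1]$. Hence, for $z\in D$,

$$P_\theta^{2m_0}(z,dy)\ge\Big[\int k_\theta(z,w)k_\theta(w,y)\,\pi(dw)\Big]\pi(dy)\ge\big(\tfrac12-\chi_\theta^*(y)\big)_+\pi(dy).$$

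The last measure is at most $\pi/2$, has mass at least $3/8$, and is Lipschitz in $\theta$ by (7). Normalize it to obtain $\nu_\theta$, and set $m=2m_0$. ∎

### A.3 From Convergence Rates to Regeneration Tails

**Lemma A.2.** *Let $Q$ be a Markov kernel with invariant probability $\varpi$. Suppose $R=Q-b\otimes\nu$ is nonnegative, where $0\le b\le1$, $\nu$ is a probability measure, and $\lambda=\varpi b\ge1/8$. Let $\mu$ be a probability measure, and suppose*

$$|\nu Q^kb-\lambda|+|\mu Q^kb-\lambda|\le K'(1+k)^{-\alpha}\qquad(k\ge0).$$

*Then $\mu R^j1\le C(1+j)^{-\alpha}$, with $C$ depending only on $\alpha$ and $K'$.*

*Proof.* Put $v_k=\mu Q^kb$, $u_0=1$, $u_k=\nu Q^{k-1}b$ for $k\ge1$, and

$$d_k=\mu R^kb=\mu R^k1-\mu R^{k+1}1\ge0.$$

The identity $Q^k=R^k+\sum_{i<k}R^i(b\otimes\nu)Q^{k-1-i}$ gives the convolution equation $v=d*u$. For $0\le x<1$, write

$$d(x)=\sum_kd_kx^k,\qquad\tilde u(x)=(1-x)\sum_ku_kx^k,\qquad\tilde v(x)=(1-x)\sum_kv_kx^k.$$

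These functions take values in $[0,1]$, and $\tilde v=d\,\tilde u$. In the special case $\mu=\varpi$ we have $\tilde v\equiv\lambda$, which shows that $\tilde u\ge\lambda$. For the given $\mu$, both $\tilde u$ and $\tilde v$ tend to $\lambda$ as $x\uparrow1$. Therefore $\sum_kd_k=1$, and $\mu R^j1=\sum_{k\ge j}d_k$.

Differentiate $\tilde v(x)=\lambda+(1-x)\sum_k(v_k-\lambda)x^k$. For $i\ge1$ and $x\ge1/2$,

$$|\tilde v^{(i)}(x)|\le C_i\sum_k\big[(1-x)(1+k)^{i-\alpha}+(1+k)^{i-1-\alpha}\big]x^k.$$

The right side is $O(1)$ if $i<\alpha$, is $O(\log\frac1{1-x})$ if $i=\alpha$, and is $O((1-x)^{\alpha-i})$ if $i>\alpha$. The same holds for $\tilde u$. Let $n=\lfloor\alpha\rfloor+1$. For $1\le i\le n$, the number $i(1-\alpha/n)$ is positive and at least $i-\alpha$. So in all three cases,

$$|\tilde u^{(i)}(x)|+|\tilde v^{(i)}(x)|\le C(1-x)^{-i(1-\alpha/n)}.$$

The $n$th derivative of $\tilde v/\tilde u$ is a finite sum of products of derivatives of total order $n$, divided by powers of $\tilde u\ge1/8$. Hence $d^{(n)}(x)\le C(1-x)^{\alpha-n}$.

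Take $x=1-1/j$ with $j\ge2n$. Since $d_k\ge0$,

$$c\,j^n\sum_{j\le k<2j}d_k\le d^{(n)}(1-1/j)\le Cj^{n-\alpha}.$$

Dividing by $j^n$ and summing over $j,2j,4j,\dots$ proves the lemma. ∎

Now let $b$ and $\nu_\theta$ be as in Lemma A.1, and set $R_\theta=P_\theta^m-b\otimes\nu_\theta$.

**Lemma A.3.** *If $\theta_0$ is regular, then after shrinking $U$ we have, uniformly in $\theta\in U$,*

$$\nu_\theta R_\theta^j1\le C(1+j)^{-\alpha-1},\qquad R_{\theta_0}^j1(z_0)\le C(1+j)^{-\alpha}. \tag{8}$$

*Moreover, with $\lambda_\theta=\pi_\theta b\ge3/16$,*

$$\pi_\theta=\lambda_\theta\sum_{j\ge0}\nu_\theta R_\theta^j. \tag{9}$$

*Proof.* Shrink $U$ so that (3) holds and, by Proposition 3.1(c), $\pi_\theta(D)\ge1/2$. Since $\nu_\theta\le\frac43\pi$, we have $\nu_\theta(A_\theta)\ge2/3$.

Apply Lemma A.2 to $Q=P_\theta^m$, with the measure $\nu_\theta(\cdot\mid A_\theta)$ and the function $\nu_\theta(A_\theta)b$. This function has stationary mean at least $\frac23\cdot\frac3{16}=\frac18$. The convergence hypothesis for the measure holds uniformly in $\theta$, by the definition of $A_\theta$. The resulting residual kernel dominates $R_\theta$.

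Taking $\theta=\theta_0$ and $\mu=\delta_{z_0}$ gives the second bound in (8). Taking $\mu=\pi_\theta$ gives $\pi_\theta R_\theta^j1\le C(1+j)^{-\alpha}$. Iterating $\pi_\theta=\pi_\theta R_\theta+\lambda_\theta\nu_\theta$ therefore proves (9), and

$$\sum_{i\ge j}\nu_\theta R_\theta^i1=\lambda_\theta^{-1}\pi_\theta R_\theta^j1\le C(1+j)^{-\alpha}.$$

The summands are nonincreasing, so the left side is at least $(j+1)\nu_\theta R_\theta^{2j}1$. This gives the first bound in (8). ∎

## Appendix B. Bias of Always-On-Learning

### B.1 Proof of Theorem 3.2

After reducing to a fixed phase length, we proceed in three steps. We construct a comparison process, bound its bias using complete regeneration cycles, and bound the probability that it separates from AoL.

**Reduction to a Fixed Length:** It suffices to prove that, for every integer $N\ge1$,

$$\Big|\mathbb E\sum_{t<N}\big(\hat g(z_t,\theta_t)-\bar g(\theta_0)\big)\Big|\le C\big[H(N)+N^2\Lambda(\varepsilon)+N(\varepsilon N)^\gamma\big]. \tag{10}$$

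Indeed, condition on $T$ and multiply by $\varepsilon$. Jensen's inequality gives $\mathbb EH(T)\le H(\tau)$ and $\mathbb ET^{1+\gamma}\le(c_T\tau^2)^{(1+\gamma)/2}$, and (5) follows.

Shrink $U$ so that (4) holds on it, and let $r$ be its radius. If $B\varepsilon N\ge r$, then (10) follows from the trivial bound $2BN$. Assume therefore that $B\varepsilon N<r$, so that $\theta_t\in U$ for all $t\le N$.

We work with one coordinate of $\hat g$ and the same coordinate of $\bar g$. Put $f=\hat g(\cdot,\theta_0)$ and $J=\lfloor N/m\rfloor$. Replacing $\hat g(z_t,\theta_t)$ by $f(z_t)$ in (10) costs at most $C\varepsilon N^2\le CN(\varepsilon N)^\gamma$. Dropping the terms with $t\ge Jm$ costs at most $C$.

**Step 1: The comparison process.** Write $x_k=z_{km}$ and $\vartheta_k=\theta_{km}$. We construct a state $y_k$, a stored weight $\phi_k$, an age $a_k$ and a regeneration indicator $\xi_k$, starting from $(y_0,\phi_0,a_0)=(z_0,\theta_0,0)$. Let $\mathcal F_k$ be generated by $(z_t)_{t\le km}$, $(y_i)_{i\le k}$ and $(\xi_i)_{i<k}$.

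Given $\mathcal F_k$, the next $m$ network states have the law prescribed by (2), and

$$\begin{aligned}
\mathbb P(\xi_k=0,\ y_{k+1}\in\cdot\mid\mathcal F_k)&=R_{\phi_k}(y_k,\cdot),\\
\mathbb P(\xi_k=1,\ y_{k+1}\in\cdot\mid\mathcal F_k)&=b(y_k)\,\nu_{\vartheta_k}.
\end{aligned}\tag{11}$$

To couple these two laws, first draw $(x_{k+1},y_{k+1})$ from a maximal coupling. Then draw the intermediate network states given $x_{k+1}$, and draw $\xi_k$ given $y_{k+1}$. Set

$$(\phi_{k+1},a_{k+1})=\begin{cases}(\phi_k,\ a_k+1),&\xi_k=0,\\(\vartheta_k,\ 0),&\xi_k=1.\end{cases}$$

We continue in this way for all $k<J$, whether or not $x_k=y_k$.

Successive conditioning in (11) shows that, for bounded measurable $\psi_\theta(y)$,

$$\mathbb E[\psi_{\phi_k}(y_k);\,a_k=j]=
\begin{cases}
\mathbb E\big[b(y_i)\,\nu_{\vartheta_i}R_{\vartheta_i}^j\psi_{\vartheta_i}\big],&j<k,\ i=k-1-j,\\
R_{\theta_0}^k\psi_{\theta_0}(z_0),&j=k.
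\end{cases}\tag{12}$$

Taking $\psi=1$ and using (8), we obtain, for $j\ge0$ and $n\ge1$,

$$\mathbb P(a_k\ge j)\le C(1+j)^{-\alpha},\qquad\sum_{k<J}\mathbb P(a_k=n)\le CJn^{-\alpha-1}. \tag{13}$$

In the second bound, the term $k=n$ is at most $Cn^{-\alpha}$ and occurs only when $n<J$.

**Step 2: Bias of the comparison process.** Let $F_\theta=\sum_{i<m}(P_\theta^if-\pi_\theta f)$. This function is uniformly bounded and $\pi_\theta F_\theta=0$. By (9), its expected sum over a complete cycle vanishes:

$$\sum_{j\ge0}\nu_\theta R_\theta^jF_\theta=0.$$

By (8), the partial sums therefore satisfy $\big|\sum_{j<n}\nu_\theta R_\theta^jF_\theta\big|\le Cn^{-\alpha}$, uniformly on $U$. Summing (12) gives

$$\mathbb E\sum_{k<J}F_{\phi_k}(y_k)=\sum_{k<J}R_{\theta_0}^kF_{\theta_0}(z_0)+\sum_{i=0}^{J-2}\mathbb E\Big[b(y_i)\sum_{j<J-1-i}\nu_{\vartheta_i}R_{\vartheta_i}^jF_{\vartheta_i}\Big].$$

The absolute value of this expression is at most $C\sum_{j=1}^Jj^{-\alpha}\le CH(N)$. Also, (A1) and (4) give $|\pi_{\phi_k}f-\bar g(\theta_0)|\le C(\varepsilon N)^\gamma$. Thus

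$$\Big|\mathbb E\sum_{k<J}\sum_{i<m}\big(P_{\phi_k}^if(y_k)-\bar g(\theta_0)\big)\Big|\le C\big[H(N)+N(\varepsilon N)^\gamma\big]. \tag{14}$$

**Step 3: Separation from AoL.** By construction,

$$|\theta_{km+i}-\phi_k|\le B\varepsilon m(a_k+2)\qquad(0\le i<m).$$

Given $\mathcal F_k$, compare the law of the next $m$ network states with that of the $P_{\phi_k}$ chain started at $x_k$. Interpolate between them by running (2) for $i$ steps and $P_{\phi_k}$ afterwards. The laws for $i$ and $i+1$ differ in norm by at most

$$\mathbb E\big[\ell(z_{km+i})\,|\theta_{km+i}-\phi_k|\ \big|\ \mathcal F_k\big].$$

By (11), the conditional law of $y_{k+1}$ is $P_{\phi_k}^m(y_k,\cdot)+b(y_k)(\nu_{\vartheta_k}-\nu_{\phi_k})$, and Lemma A.1 bounds the last term. Consequently, on $\{x_k=y_k\}$,

$$\mathbb P(x_{k+1}\ne y_{k+1}\mid\mathcal F_k)+\Big|\sum_{i<m}\big(\mathbb E[f(z_{km+i})\mid\mathcal F_k]-P_{\phi_k}^if(y_k)\big)\Big|\le\Delta_k, \tag{15}$$

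where

$$\Delta_k=C\varepsilon(a_k+1)\sum_{i<m}\mathbb E[1+\ell(z_{km+i})\mid\mathcal F_k].$$

Fix an integer $n\ge1$. By (A3) and Hölder's inequality,

$$\mathbb E[\Delta_k;\,a_k<n]\le C\varepsilon\,\big\|(a_k+1)\mathbf 1\{a_k<n\}\big\|_{L^q}.$$

For finite $q$, (13) bounds the $q$th power of this norm by $C\sum_{j=1}^nj^{q-1-\alpha}$. For $q=\infty$, the norm is at most $n$. Hence

$$\mathbb E[\Delta_k;\,a_k<n]\le C\varepsilon W(n),\qquad W(n)=\begin{cases}1,&\alpha>q,\\(1+\log n)^{1/q},&\alpha=q,\\n^{1-\alpha/q},&\alpha<q.\end{cases}$$

Let $\mathcal E_k=\{x_k=y_k,\ a_k<n\}\in\mathcal F_k$. The event $\mathcal E_0$ is certain. At the first index where $\mathcal E_k$ fails, either the age equals $n$ or the two states have just separated. By (13) and (15), for $k<J$,

$$\mathbb P(\mathcal E_k^c)\le CJ\big[\varepsilon W(n)+n^{-\alpha-1}\big].$$

Using (15) on $\mathcal E_k$ and the boundedness of $f$ on its complement gives

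$$\Big|\mathbb E\sum_{t<Jm}f(z_t)-\mathbb E\sum_{k<J}\sum_{i<m}P_{\phi_k}^if(y_k)\Big|\le CJ^2\big[\varepsilon W(n)+n^{-\alpha-1}\big]. \tag{16}$$

Choose $n=\lceil\varepsilon^{-1/(\alpha+1)}\rceil$ if $\alpha\ge q$, and $n=\lceil\varepsilon^{-1/(2+\alpha/p)}\rceil$ otherwise. In each case, the bracket in (16) is $O(\Lambda(\varepsilon))$. Together with (14), this proves (10). ∎

### B.2 Proof of Corollary 3.3

Let $|\nabla_\theta E|\le B'$. Changing $\theta$ by $h$ multiplies the density of $\pi_\theta$ by a factor in $[e^{-2B'|h|},e^{2B'|h|}]$. The same holds for each conditional density and each Metropolis–Hastings acceptance probability. Hence $\pi_\theta$ and $P_\theta(z,\cdot)$ are Lipschitz in norm, uniformly in $z$. Apply Theorem 3.2 with $p=\infty$ and $\gamma=1$. ∎

## Appendix C. Lower Bounds

### C.1 Preliminaries

Suppose one coordinate of $\hat g(z_t,\theta_t)-\bar g(\theta_0)$ always has the same sign, and let $X_t$ be its absolute value. For fixed or geometric $T$, we have $\mathbb P(T>t)\ge e^{-1}$ for integers $t<\tau$. Therefore

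$$\mathrm{Bias}\ge e^{-1}\varepsilon\sum_{t<\tau}\mathbb EX_t. \tag{17}$$

We also use $H(\tau)/\tau\ge\tau^{-\alpha}$, and the following criterion for (A2).

**Lemma C.1.** *There is $c_1=c_1(\alpha)>0$ with the following property. Suppose every frozen chain reaches a state $o$ from $z$ within a number of steps depending only on $z$. Suppose also that the return time $\sigma$ to $o$ satisfies $S(j):=\mathbb P_\theta(\sigma>j)\le c_1(1+j)^{-\alpha-1}$ for all $j\ge1$ and all $\theta$. Then $\sup_\theta M(z,\theta)<\infty$ for every $z$.*

*Proof.* The norm $\|v\|_*=\sup_j(1+j)^{\alpha+1}|v_j|$ satisfies $\|v*w\|_*\le C_\alpha\|v\|_*\|w\|_*$, as one sees by splitting the convolution at its midpoint.

Let $h_t=P_\theta^t(o,\{o\})$ and $h_{-1}=0$. Decomposing by the last visit to $o$ gives $\sum_{j\le t}h_{t-j}S(j)=1$. Thus $(h_t-h_{t-1})_t$ is the convolution inverse of $S$. Since $S(0)=1$, the Neumann series bounds its norm uniformly in $\theta$ when $C_\alpha c_1\le1/2$. Hence $h_t$ has a limit $h_\infty$, and $|h_t-h_\infty|\le C(1+t)^{-\alpha}$.

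For the chain started at $o$, let $\mu_j=\mathbb P_\theta(z_j\in\cdot,\ \sigma>j)$. Then $P_\theta^t(o,\cdot)=\sum_{j\le t}h_{t-j}\mu_j$. Its distance from $h_\infty\sum_j\mu_j$ is at most

$$\sum_{j\le t}|h_{t-j}-h_\infty|S(j)+\sum_{j>t}S(j)\le Ct^{-\alpha},$$

where we split the first sum at $t/2$. The limit is an invariant probability. Starting at another state adds only a bounded delay. ∎

### C.2 Proof of Theorem 3.4

We give separate examples for the terms of (5) and then combine them. In every example $\theta_0=0$, and the chain starts at $o$ whenever such a state is named. Put $r_j=2^{-j(\alpha+1)}$. Choose $c_0>0$ so small that

$$c_0\sum_{j\ge1}2^jr_j\le\tfrac14,\qquad c_0\sum_{j\ge1:\,2^j\ge i}r_j\le c_1(1+i)^{-\alpha-1}\quad(i\ge1).$$

**Example 1: The transient.** From a distinguished initial state, jump to an integer $Y\ge0$ with $\mathbb P(Y\ge t)=(1+t)^{-\alpha}$. Then count down to the absorbing state $0$. The kernel does not depend on $\theta$, and (A2) holds. With $\hat g=\mathbf 1\{z\ne0\}$, we have $\bar g=0$ and $\mathbb EX_t=(1+t)^{-\alpha}$. By (17), the bias is at least $c\eta H(\tau)/\tau$.

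**Example 2: A smooth moving target.** Take a single state and $\hat g=2+\tanh\theta$. Then $\theta_t\le-\varepsilon t$, so $X_t\ge\tanh(\varepsilon t)$. The bias is at least $c\eta^2$.

**Example 3: A Hölder moving target.** Let $\theta\in\mathbb R$. For each $j\ge1$, the chain moves from $o$, with probability

$$c_0\big(\min(\theta,r_j)-r_{j+1}\big)_+,$$

into a deterministic path of $2^j$ states leading back to $o$. Otherwise it stays at $o$. We may take $\ell=2c_0$, and Lemma C.1 applies.

Let $\hat g=-1-\mathbf 1\{z\ne o\}$. Then $\bar g(0)=-1$, $\theta_t\ge\varepsilon t$ and $X_t=\mathbf 1\{z_t\ne o\}$. By the choice of $c_0$, $\mathbb P(z_t=o)\ge3/4$ at all times.

Choose $j$ with $r_j\le\eta/4<r_{j-1}$. At times $t\ge\tau/4$, path $j$ is entered from $o$ with probability at least $c_0r_j/2$. If $2^j\le\tau/4$, summing over the $2^j$ possible entry times gives

$$\mathbb EX_t\ge c\,2^jr_j\ge c\,\eta^{\alpha/(\alpha+1)}\qquad(t\ge\tau/2).$$

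The bias is then at least $c\eta^{1+\alpha/(\alpha+1)}$. If $2^j>\tau/4$, then $\eta^{\alpha/(\alpha+1)}\le C\tau^{-\alpha}$, and Example 1 already gives this lower bound.

**Example 4: States reached only through learning.** Fix $\beta\in[0,\alpha)$ and put $w_j=2^{-j(1+(\alpha+\beta)/2)}$. Write $\theta=(u,u')\in\mathbb R^2$.

* From $o$, with probability $c_0r_j$ for each $j\ge1$, enter *corridor* $j$ and store in the state a value $v$ drawn uniformly from $[u-w_j,u+w_j]$. Otherwise stay at $o$.
* Corridor $j$ is a path of $2^j$ states leading to $o$. At each of them, the chain is diverted with probability $\min\{1,2^{\beta j}(|u-v|-w_j)_+\}$.
* A diverted chain follows a *detour* of $\lceil2^{(\alpha+2)j}\rceil$ states leading to $o$.

Let $\hat g=(-1,\mathbf 1\{z\text{ is in a detour}\})$, so that $u_t=\varepsilon t$. A frozen chain started at $o$ is never diverted. Lemma C.1 therefore applies, and $\bar g\equiv(-1,0)$.

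The sensitivity at $o$ is finite because $\sum_jr_j/w_j<\infty$, and it is zero on detours. In corridor $j$ it is at most $2^{\beta j+1}$, and this corridor is occupied with probability at most $c_02^{-\alpha j}$. Hence $\ell$ is bounded if $\beta=0$, and (A3) holds for finite $p$ if $\beta<\alpha/p$.

Call $j$ *active* if

$$(8/\varepsilon)^{1/(2+(\alpha+\beta)/2)}\le2^j\le\varepsilon^{-1/(2+\beta)}.$$

For active $j$ we have $8w_j\le\varepsilon2^j$, and the detour has at least $8/\varepsilon\ge\tau$ states. At position $i>2^{j-1}$ of the corridor,

$$|u-v|-w_j\ge\varepsilon i-2w_j\ge\varepsilon2^j/4.$$

A visit to this corridor thus ends in a diversion with probability at least

$$1-\exp(-\varepsilon2^{(2+\beta)j}/8)\ge\varepsilon2^{(2+\beta)j}/16.$$

So each step at $o$ starts an excursion into an active detour with probability at least $c\rho$, where, for small $\varepsilon$,

$$\rho=\varepsilon\sum_{j\text{ active}}2^{(1+\beta-\alpha)j}\asymp
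\begin{cases}\varepsilon^{(\alpha+1)/(2+\beta)},&1+\beta>\alpha,\\ \varepsilon\log(1/\varepsilon),&\alpha=1,\ \beta=0.\end{cases}$$

Only these two cases will be used.

Suppose first that $\varepsilon^{-1/(2+\beta)}\le\tau/4$. Let $\Sigma=\sum_{t<\tau}\mathbb P(z_t\text{ is in a detour})$. The corridors together have probability at most $1/4$ at each time, so

$$\sum_{t<\tau/4}\mathbb P(z_t=o)\ge3\tau/16-\Sigma.$$

An excursion that starts before $\tau/4$ and enters an active detour occupies it throughout $[\tau/2+1,\tau)$. For different starting times, these events are disjoint. Therefore

$$\Sigma\ge c\tau\rho\,(3\tau/16-\Sigma).$$

Thus either $\Sigma\ge\tau/16$ or $\Sigma\ge c\tau^2\rho$. By (17), the bias is at least $c\eta\min\{1,\tau\rho\}$.

If instead $\varepsilon^{-1/(2+\beta)}>\tau/4$, then $\tau\rho\le CH(\tau)/\tau$ in both cases, and Example 1 gives the same lower bound.

**Parts (a) and (b).** Run the required examples independently on separate weight coordinates, with a common $T$. The product system satisfies (A1)–(A3) and has $\sup_\theta M(z,\theta)<\infty$, so every weight is regular. Its bias is at least that of each component.

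Always include Examples 1 and 2. Include Example 3 only when $\gamma=\alpha/(\alpha+1)$; without it, $\bar g$ is Lipschitz. If $\alpha>q$, then $\tau\Lambda(\varepsilon)=\eta$ and nothing more is needed. If $p=\infty$ and $\alpha\le1$, add Example 4 with $\beta=0$, for which $\rho\asymp\Lambda(\varepsilon)$. This proves (a).

For (b), if $\alpha=q$ then $\kappa=1$, and Example 2 covers the term $\tau\varepsilon^{\kappa'}\le\eta$. If $\alpha<q$, then $1+\alpha/p>\alpha$. Add Example 4 with $\beta<\alpha/p$ so close to $\alpha/p$ that $1+\beta>\alpha$ and $(\alpha+1)/(2+\beta)\le\kappa'$.

**Part (c).** Write $\theta=(u,u')$ and $I_j=(2^{-j-1},2^{-j})$ for $j\ge0$. From $o$, with probability $\operatorname{dist}(u,\mathbb R\setminus I_j)$, enter a deterministic path of $2\cdot4^j$ states leading to $o$. Otherwise stay at $o$. Let $\hat g=(-1,f)$, where $f$ is $0$ at $o$, is $1$ on the first half of each path, and is $-1$ on the second half.

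We may take $\ell=2$. For fixed $\theta$, at most one path can be entered. After a delay depending only on the starting state, the frozen chain is therefore finite, irreducible and aperiodic, so it converges geometrically. The two halves of each path cancel, so $\bar g\equiv(-1,0)$.

Let $T=\tau$ with $64\le\tau\le1/\eta$. Any path entered during the phase has $2^{-j-1}<\eta$, so $4^j>1/(4\eta^2)\ge\tau$. Once the chain leaves $o$, it therefore has $f=1$ for the rest of the phase.

Some $I_j\subset(0,\eta/2)$ has length greater than $\eta/8$. Before time $\tau/2$, the weight $u_t=\varepsilon t$ spends at least $\tau/32$ steps in the middle half of this interval. There the entry probability is at least $\eta/32$. So the chain has left $o$ by time $\tau/2+1$ with probability at least

$$1-e^{-\eta\tau/1024}\ge c\,\eta\tau.$$

The bias is therefore at least $c\eta^2\tau$. For $\eta=1/\tau$ and $\tau\to\infty$, this exceeds the bound (5) with $\alpha=2$, $p=\infty$ and $\gamma=1$. Hence $\theta_0$ is not regular for $\alpha=2$. For general $\alpha$, nonregularity follows from Proposition 3.1(c): $\pi_{\theta_0}(\{o\})=1$, whereas $\pi_\theta(\{o\})\to0$ as $u$ runs through the midpoints of the $I_j$. ∎
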